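\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{The Minimax Rate for Measuring Interlayer Tail Dependence in Multilayer Inhomogeneous Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The upper tail dependence coefficient of a multilayer network describes how often a hub of one layer is also a hub of another. It is defined through latent node weights, while only the graph is observed. We determine its minimax rate of estimation, up to constants, for Norros--Reittu layers with any tail index $\alpha>0$, any second-order exponent $\beta>0$ and any H\"older smoothness of the tail copula. With $N$ nodes and no smoothness assumption, the rate is
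\[
\max\{N^{-\beta/(\alpha+2\beta)},\,N^{-1/(2\alpha)}\}.
\]
The first term is the optimal rate for observed weights, and the second is the relative noise in the largest degree. The overlap of the top $k$ nodes cannot beat $N^{-1/(2\alpha+2)}$ for any deterministic $k$. We attain the optimal rate by comparing the graph with a copy in which half of the edges are deleted, at a geometric sequence of thresholds. The lower bound applies to every estimator based on the whole graph.
\end{abstract}

\begin{highlights}
\item The minimax rate for interlayer upper tail dependence is found, with no logarithmic gap.
\item An explicit thinning estimator attains it without knowledge of the tail index.
\item A necessary and sufficient condition tells when the graph gives the same rate as the latent weights.
\item The top-$k$ overlap estimator can be suboptimal by a power of the network size.
\end{highlights}

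\end{frontmatter}

\section{Introduction}

Many questions about a multilayer network concern its hubs. One asks whether the most active users of a forum stay active in the next month, or whether the same cities dominate two modes of transport. A node can drop out of the list of hubs because its propensity to connect has changed, or because its edge count has fluctuated. A measure of interlayer dependence should reflect the first cause and not the second.

Multilayer inhomogeneous random graphs (MIRG), introduced in \cite{CWCa}, make this distinction precise by giving each node a latent weight in each layer. Han and Wang \cite{HW} proposed the upper tail dependence (UTD) coefficient $\lambda_U$ of the weights as the quantity to measure. Building on \cite{BS}, they proved that the overlap between the top $k$ nodes of two layers estimates it consistently. Finer results are available for the tail index of a single layer: \cite{CWCb} proves asymptotic normality of classical estimators, and \cite{Wang} analyzes their finite-degree bias under automatic threshold selection. These papers study particular statistics. They do not say how accurately $\lambda_U$ can be recovered from a graph.

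For directly observed vectors, optimal rates go back to \cite{HallWelsh} for the tail index and \cite{DH} for the stable tail dependence function; see \cite{FHM} for bias correction and \cite{ZBMNW} for factor models. The noise in a graph is closer to that of a binomial mixture \cite{TKV,VKVK}, since the total degree of a node is split at random between the layers. The nearest result of this type is due to Lee and Kennedy \cite{LK}. They find minimax rates for a smooth mixing density with unequal numbers of trials, and show that each level of resolution has its own effective sample size. The same principle operates here. Our target, however, is a nonsmooth functional of a limiting measure that need not have a density. In addition, the margins are unknown and the degrees are dependent.

We solve the minimax problem for $\lambda_U$ in the Norros--Reittu MIRG, the model simulated in \cite{HW}. Let $\alpha$ be the tail index, and let the weight tails approach their limit at relative speed $x^{-\beta}$. With no assumption on the form of the dependence, our findings are as follows.
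\begin{enumerate}
\item The minimax rate is $\max\{N^{-\beta/(\alpha+2\beta)},N^{-1/(2\alpha)}\}$, and an explicit function of the degrees attains it. Hiding the weights therefore leaves the rate unchanged exactly when $2\beta(\alpha-1)\le\alpha$.
\item The top-$k$ overlap has worst-case error at least of order $N^{-1/(2\alpha+2)}$. For $\alpha=1.1$ and Pareto tails, this is about $N^{-0.24}$, whereas the optimal rate is about $N^{-0.45}$.
\end{enumerate}
We also find the rate under every H\"older condition on the tail copula. For $\alpha>2$ the rates carry over to Chung--Lu and other simple-graph layers.

The gain comes from letting nodes of different sizes do different jobs. The many nodes of moderate degree give a stable but biased estimate. Deleting half of the edges of a larger node reproduces exactly the noise suffered by a node of half its weight. Larger nodes thus reveal the bias at the level below them, and few of them are needed, because the deletion changes each node's contribution only slightly. Adding noise in order to learn its effect is the idea of simulation--extrapolation \cite{CS}, and the telescoping sum we use is that of multilevel Monte Carlo \cite{Giles}. The invariance of discrete power laws under thinning is studied in \cite{ALW}. Our lower bound uses moment matching, as in \cite{LNS,CL}.

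Section~\ref{sec:model} sets up the model. Section~\ref{sec:theory} defines the estimator and states the results, and Section~\ref{sec:ex} evaluates them for the weight distributions of \cite{HW}. Section~\ref{sec:conc} lists open questions. All proofs are in the Appendix.

\section{Model}\label{sec:model}

\subsection{Multilayer inhomogeneous random graph}

Let $\bW_1,\dots,\bW_N$ be i.i.d.\ vectors in $\mathbb{R}_+^L$, $L\ge2$, with law $F$, and put $T_l=\sum_iW_{il}$. Given the weights, the edge multiplicities $A_{ijl}=A_{jil}$ are independent over $i\le j$ and $l$, with
\begin{equation}\label{eq:model}
A_{ijl}\sim\operatorname{Poisson}\big(g_l(W_{il}W_{jl}/T_l)\big).
\end{equation}
A layer with $T_l=0$ is empty. Except in Corollary~\ref{cor:g}, we take $g_l(x)=x$, as in \cite{NR}. The degree $D_{il}=\sum_jA_{ijl}$ is then conditionally $\operatorname{Poisson}(W_{il})$.

We study layers 1 and 2 and write $\bD_i=(D_{i1},D_{i2})$. The weights and degrees of a generic node in these layers are $\bW=(W_1,W_2)$ and $\bD=(D_1,D_2)$. Nothing is assumed about the weights in other layers.

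\subsection{Multivariate regular variation and upper tail dependence}

Let $\nu$ be a measure on $\mathbb{R}_+^2\setminus\{\mathbf0\}$ with $\nu(t\,\cdot)=t^{-\alpha}\nu(\cdot)$. Define
\begin{gather*}
c_l=\nu(z_l>1),\qquad V(x_1,x_2)=\nu(z_1>x_1,\,z_2>x_2),\\
\Lambda(y)=V\big(c_1^{1/\alpha},(c_2/y)^{1/\alpha}\big).
\end{gather*}
Thus $\Lambda(y)$ is the tail copula at $(1,y)$.

\begin{definition}[Weight class]
Let $\alpha,\beta>0$, $s\ge1$, $B\ge2$ and $m=\lceil s\rceil$. The class $\FF=\FF(\alpha,\beta,s,B)$ consists of the laws $F$ for which some $\nu$ as above satisfies:
\begin{itemize}
\item[(C1)] $1/B\le c_1,c_2\le B$.
\item[(C2)] For all $x_1,x_2>0$ and $l=1,2$,
\begin{align*}
|\PP(W_l>x_l)-c_lx_l^{-\alpha}|&\le Bx_l^{-\alpha-\beta},\\
|\PP(W_1>x_1,W_2>x_2)-V(x_1,x_2)|&\le B(x_1\wedge x_2)^{-\alpha-\beta}.
\end{align*}
\item[(C3)] On $[1/2,2]$, the derivatives of $\Lambda$ up to order $m-1$ are bounded by $B$, and $|\Lambda^{(m-1)}(y)-\Lambda^{(m-1)}(y')|\le B|y-y'|^{s-m+1}$.
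\end{itemize}
\end{definition}

Condition (C2) is multivariate regular variation with a second-order bound. When an argument is below 1 it follows from (C1). Every $\Lambda$ is bounded by 1 and is 1-Lipschitz, so \emph{(C3) is no restriction when $s=1$}. That case covers full, strong and weak asymptotic dependence, as well as asymptotic independence. The case $s=2$ corresponds to a locally bounded angular density.

Let $F_1,F_2$ be the marginal distribution functions. By (C2) and the continuity of $V$, the UTD coefficient is
\[
\lambda_U=\lim_{q\uparrow1}\PP\big(W_2>F_2^{-1}(q)\mid W_1>F_1^{-1}(q)\big)=\Lambda(1).
\]
With $\rho_*=(c_2/c_1)^{1/\alpha}$, homogeneity gives
\begin{equation}\label{eq:V}
V(x_1,x_2)=c_1x_1^{-\alpha}\Lambda\big((\rho_*x_1/x_2)^\alpha\big),\qquad V(1,\rho_*)=c_1\lambda_U .
\end{equation}

\section{Theoretical results}\label{sec:theory}

\subsection{The thinning estimator}

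We start from a joint exceedance indicator, averaged over thresholds. Let $\psi(v)=6(v-1)(2-v)\ind_{[1,2]}(v)$ and $\mu(a)=\int\psi(v)v^{-a}\,dv$. For $x>0$, let $\ell_n(x)$ be the Lagrange weights at the $m$ integers $n=\lfloor x\rfloor+1,\dots,\lfloor x\rfloor+m$. They satisfy $\sum_n\ell_n(x)P(n)=P(x)$ for every polynomial $P$ of degree below $m$, and they are bounded by a constant depending only on $m$. For $t,\rho>0$ and $\mathbf d\in\mathbb{N}_0^2$, put
\[
e_x(d)=\sum_n\ell_n(x)\ind_{\{d\ge n\}},\qquad
h_{t,\rho}(\mathbf d)=\int\psi(v)\,e_{tv}(d_1)\,e_{\rho tv}(d_2)\,dv .
\]
When $s=1$, $e_x(d)$ is simply $\ind_{\{d>x\}}$. Let $\mathbf d'$ have independent $\operatorname{Binomial}(d_l,1/2)$ coordinates. These are the degrees left when each edge is deleted with probability $1/2$. The correction at level $t$ is
\[
\Delta_{t,\rho}(\mathbf d)=h_{t,\rho}(\mathbf d)-\EE\,h_{t/2,\rho}(\mathbf d').
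\]

For a target accuracy $\eps\in(0,1)$, define
\[
t_0=\lceil\eps^{-1/\beta}\rceil,\qquad t_j=2^jt_0,\qquad J=\min\{j\ge0:t_j\ge\eps^{-2/s}\}.
\]
Let $n_l=\#\{i:D_{il}\ge t_0\}$. Let $n_1'$ be the conditional mean, given the graph, of the count $n_1$ after thinning. We estimate $\alpha$ and $\rho_*$ by
\[
\hat\alpha=\log_2(n_1/n_1'),\qquad
\hat\rho=\eps\big\lceil\eps^{-1}(n_2/n_1)^{1/\hat\alpha}\big\rceil .
\]
The estimate with $k$ corrections is
\begin{equation}\label{eq:est}
\tilde\lambda^{(k)}=\frac{t_0^{\hat\alpha}\,\Gamma(t_0-\hat\alpha)}{\Gamma(t_0)\,\mu(\hat\alpha)\,n_1}
\sum_{i=1}^N\Big(h_{t_0,\hat\rho}(\bD_i)+\sum_{j=1}^k2^{j\hat\alpha}\Delta_{t_j,\hat\rho}(\bD_i)\Big).
\end{equation}
Let $\omega_0,\dots,\omega_{m-1}$ be the Richardson weights, which solve $\sum_p\omega_p2^{-pk}=\ind_{\{k=0\}}$ for $0\le k<m$. Set
\[
\tilde\lambda_\eps=\sum_{p=0}^{m-1}\omega_p\tilde\lambda^{(J+p)}.
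\]
For $s=1$ this is just $\tilde\lambda^{(J)}$.

It remains to choose $\eps$ from the data. Write
\[
\gamma=\min\{s-1,1\},\qquad \sigma=2s-2-\gamma=\max\{s-1,\,2s-3\}.
\]
Call $\eps\in\{2^{-1},2^{-2},\dots\}$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\#\{i:D_{i1}\ge\eps^{-1/\beta}\}\ge\eps^{-2}\quad\text{and}\quad
\#\{i:D_{i1}\ge\eps^{-2/s}\}\ge\eps^{-\sigma/s}.
\end{equation}
The \emph{thinning estimator} is $\tilde\lambda_N=\tilde\lambda_{\hat\eps}$, where $\hat\eps$ is the smallest admissible value. We set it to 0 if any ingredient is undefined. It is a deterministic function of the degrees. It uses $\beta$ and $s$, but not $\alpha$, $c_1$, $c_2$ or $B$.

\subsection{The minimax rate}

\begin{theorem}[Minimax rate for the UTD coefficient]\label{thm:main}
Let $\alpha,\beta>0$ and $s\ge1$, and put
\[
r_N=\max\big\{N^{-\beta/(\alpha+2\beta)},\ N^{-s/(2\alpha+\sigma)}\big\}.
\]
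\begin{itemize}
\item[(a)] For every $B\ge2$,
\[
\lim_{M\to\infty}\limsup_{N\to\infty}\ \sup_{F\in\FF}\PP\big(|\tilde\lambda_N-\lambda_U|>Mr_N\big)=0 .
\]
\item[(b)] There are $B_0,c>0$, depending on $\alpha,\beta,s$, such that for $B\ge B_0$,
\[
\liminf_{N\to\infty}\ \inf_{\hat\lambda}\ \sup_{F\in\FF}\PP\big(|\hat\lambda-\lambda_U|\ge cr_N\big)\ge\tfrac13 .
\]
The infimum is over all estimators based on the full array $\{A_{ijl}\}$.
\end{itemize}
\end{theorem}

For $s=1$ the second term of $r_N$ is $N^{-1/(2\alpha)}$. The largest degree has order $N^{1/\alpha}$, so this is the relative Poisson error of the best measured node in the network. For $s=2$ the second term is $N^{-2/(2\alpha+1)}$. Comparing the two terms shows when anything is lost by observing the graph in place of the weights.

\begin{corollary}\label{cor:oracle}
Let $B\ge B_0$. If the weights are observed, the minimax rate over $\FF$ is $N^{-\beta/(\alpha+2\beta)}$. This rate can be attained from the graph if and only if
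\[
\beta\,(2\alpha-2-\gamma)\le s\alpha .
\]
In particular, it is attainable for every $\beta$ if and only if $\alpha\le1+\gamma/2$. The critical tail index is $1$ when $s=1$, and $3/2$ for every $s\ge2$.
\end{corollary}

We next turn to the estimator of \cite{HW}. For $1\le k<N$, let $\hat u_l$ be the empirical $(1-k/N)$-quantile of the degrees in layer $l$, and let $S_l=\{i:D_{il}>\hat u_l\}$. The estimator is $\hat\lambda_{N,k}=|S_1\cap S_2|/|S_1|$, with $0/0=0$.

\begin{theorem}[Limit of the top-$k$ overlap]\label{thm:raw}
Let $s=1$. There is $c>0$, depending only on $\alpha$, such that for every deterministic sequence $1\le k_N<N$,
\[
\liminf_{N\to\infty}\ \sup_{F\in\FF}\PP\big(|\hat\lambda_{N,k_N}-\lambda_U|\ge cN^{-1/(2\alpha+2)}\big)\ge\tfrac14 .
\]
\end{theorem}

Whenever $\beta>1/2$, this lower bound exceeds $r_N$ by a power of $N$. Finally, for weights of finite variance, the form of the connection function does not affect the rate.

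\begin{corollary}\label{cor:g}
Let $\alpha>2$, and suppose that $g_l(x)=\kappa_lx+O(x^2)$ as $x\downarrow0$, with $\kappa_l>0$, for $l=1,2$. Allow either layer to have Bernoulli variables in place of the Poisson variables in \eqref{eq:model}. Then Theorem~\ref{thm:main} holds with the same estimator, with $B_0$ also depending on $\kappa_1,\kappa_2$.
\end{corollary}

This includes Chung--Lu layers, $g_l(x)=x\wedge1$, and generalized random graph layers, $g_l(x)=x/(1+x)$. The functions $g_l$ need not be known.

\section{Examples}\label{sec:ex}

We evaluate the rates for the two families simulated in \cite{HW}. No new simulations are reported.

\subsection{Weights with a Gumbel copula}

Take Pareto margins and a Gumbel copula with parameter $\theta\ge1$. With $p_l=\PP(W_l>x_l)$, the joint survival function is
\[
p_1+p_2-(p_1^\theta+p_2^\theta)^{1/\theta}+O\big((p_1\vee p_2)^2\big).
\]
Hence (C2) holds with $\beta=\alpha$. The function $\Lambda(y)=1+y-(1+y^\theta)^{1/\theta}$ satisfies (C3) for every $s$, with a suitable $B$. The rate for observed weights in these classes is $N^{-1/3}$. The thinning estimator attains it with $s=1$ if $\alpha\le3/2$, and with $s=\max\{2,2\alpha-3\}$ for every $\alpha$.

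\subsection{Weights with a Pareto radius}

Let $\bW$ be a Pareto variable times an independent bounded vector, neither coordinate of which is almost surely zero. Then (C2) holds for every $\beta$, with a suitable $B$. For $\alpha>1$, the choices $s=1$ and $\beta=\alpha/(2\alpha-2)$ give the rate $N^{-1/(2\alpha)}$, whatever the angular distribution. The laws used to prove the second term of the lower bound, and those used for Theorem~\ref{thm:raw}, all belong to this family.

Under full dependence with $\alpha=1.1$, Table~4.2 of \cite{HW} reports average overlaps from $0.8873$ to $0.9715$, although the weights give exactly 1. This shortfall is the bias exploited in the proof of Theorem~\ref{thm:raw}, and it is what the corrections in \eqref{eq:est} are designed to remove.

\section{Concluding remarks}\label{sec:conc}

The accuracy with which a network reveals its interlayer tail dependence has two limits. One is the speed at which the weights approach their limiting tail. The other comes from the randomness of the edges. Without smoothness assumptions, the second limit is set by the noise in the largest degree, which is far smaller than the noise in the degrees near a typical threshold.

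Three questions are not settled here. The first is adaptation to unknown $\beta$ and $s$. The second is the construction of confidence intervals of optimal length. The third is the minimax rate for nonlinear connection functions when $\alpha\le2$, where Corollary~\ref{cor:g} does not apply.

\appendix
\renewcommand{\thelemma}{\Alph{section}.\arabic{lemma}}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}
\section{Proofs of the results in Section 3}

Constants $c,C$ and all $O$ and $O_P$ bounds are uniform over $F\in\FF$.

\subsection{Basic results on the degrees}

We use Finner's inequality \cite{Finner}. Let $f_1,\dots,f_N$ be nonnegative functions of finitely many independent variables, and suppose that each variable enters at most two of the functions. Then $\EE\prod_if_i\le\prod_i(\EE f_i^2)^{1/2}$.

\begin{lemma}\label{lem:var}
For bounded $f$ and real $z$,
\[
\EE\,e^{z\sum_if(\bD_i)}\le\big(\EE\,e^{2zf(\bD)}\big)^{N/2},\qquad
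\operatorname{Var}\Big(\sum_if(\bD_i)\Big)\le2N\,\EE f(\bD)^2 .
\]
\end{lemma}

\noindent\emph{Proof.} Given the weights, each $A_{ijl}$ enters at most two of the vectors $\bD_i$, and the conditional law of $\bD_i$ depends only on $\bW_i$. Apply Finner's inequality conditionally, then independence of the weights, then Jensen's inequality. This gives the first bound. The logarithms of its two sides agree to first order at $z=0$. Comparing their second derivatives gives the second bound. \hfill$\square$

\medskip
By \eqref{eq:V}, (C1) and (C3), there is $\eta_0>0$ with the following property. If $|\rho-\rho_*|\le\eta_0$, then $V$ has bounded H\"older norm of order $s$ on the $\eta_0$-neighbourhood of $\{(v,\rho v):1/2\le v\le3\}$. In the next two lemmas we fix such a $\rho$ and omit it from $h$ and $\Delta$. The bounds are uniform in $\rho$, and $n,t$ are assumed to exceed a large constant.

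\begin{lemma}\label{lem:mean}
Let $p\in\{1,1/2\}$, and let $X_1,X_2$ be conditionally independent $\operatorname{Poisson}(pW_l)$ variables given $\bW$. Then
\begin{equation}\label{eq:marg}
\PP(X_l\ge n)=p^\alpha c_l\frac{\Gamma(n-\alpha)}{\Gamma(n)}\big(1+O(n^{-\beta})\big)\asymp n^{-\alpha}.
\end{equation}
Moreover, there are a function $a(t)$ and numbers $a_1,\dots,a_{m-1}$, depending on $F$ and $\rho$, such that
\begin{gather}
t^\alpha\EE h_t(\bD)=a(t)+O(t^{-\beta}),\qquad
t^\alpha\EE\Delta_t(\bD)=a(t)-a(t/2)+O(t^{-\beta}),\label{eq:tele}\\
a(t)=\mu(\alpha)V(1,\rho)+\sum_{k=1}^{m-1}a_kt^{-k}+O(t^{-s/2}).\label{eq:exp}
\end{gather}
\end{lemma}

\noindent\emph{Proof.} Let $G_n$ and $G'_{n'}$ be unit-scale Gamma variables of shapes $n$ and $n'$, independent of each other and of $\bW$. Recall that
\[
\PP(\operatorname{Poisson}(w)\ge n)=\PP(G_n<w),\qquad \EE G_n^{-b}=\Gamma(n-b)/\Gamma(n)\asymp n^{-b}.
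\]
Applying (C2) conditionally on the Gamma variables gives \eqref{eq:marg}, and also
\[
\PP(X_1\ge n,X_2\ge n')=p^\alpha\,\EE V(G_n,G'_{n'})+O\big((n\wedge n')^{-\alpha-\beta}\big).
\]
Hence $t^\alpha\EE h_t(X_1,X_2)=p^\alpha a(t)+O(t^{-\beta})$, where
\[
a(t)=\int\psi(v)\sum_{n,n'}\ell_n(tv)\,\ell_{n'}(\rho tv)\,\EE V(G_n/t,G'_{n'}/t)\,dv .
\]
The vector $\bD$ corresponds to $p=1$ and its thinned version to $p=1/2$. This proves \eqref{eq:tele}.

For $v\in[1,2]$, let $P_v$ be the Taylor polynomial of $V$ of degree $m-1$ at $(v,\rho v)$. For all $\mathbf x\in(0,\infty)^2$,
\[
|V(\mathbf x)-P_v(\mathbf x)|\le C\,|\mathbf x-(v,\rho v)|^s\,(1+x_1^{-\alpha}).
\]
Within distance $\eta_0$ of $(v,\rho v)$ this is Taylor's theorem. Elsewhere it follows from $V(\mathbf x)\le Bx_1^{-\alpha}$ and $m-1\le s$. We have $|n-tv|\le m$ and $|n'-\rho tv|\le m$. By Gamma moments and Cauchy--Schwarz, replacing $V$ by $P_v$ therefore changes $a(t)$ by $O(t^{-s/2})$.

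For $k<m$, the moment $\EE G_n^k=n(n+1)\cdots(n+k-1)$ is a polynomial of degree $k$ in $n$. Interpolation is thus exact:
\[
\sum_n\ell_n(tv)\,\EE(G_n/t)^k=\prod_{i=0}^{k-1}(v+i/t).
\]
The same holds in the second coordinate, with $\rho v$ for $v$. So with $P_v$ in place of $V$, the integral is a polynomial in $1/t$ of degree below $m$. Its constant term is $\int\psi(v)V(v,\rho v)\,dv=\mu(\alpha)V(1,\rho)$. \hfill$\square$

\medskip
The next lemma shows why a few nodes suffice at the high levels.

\begin{lemma}\label{lem:second}
The functions $h_t$ and $\Delta_t$ are uniformly bounded and vanish when $d_1\le t/2$. In particular, $\EE h_t(\bD)^2$ and $\EE\Delta_t(\bD)^2$ are $O(t^{-\alpha})$. If $\beta\ge s/2$, then
\[
\EE\Delta_t(\bD)^2\le Ct^{-\alpha-1-\gamma/2}.
\]
\end{lemma}

\noindent\emph{Proof.} The first two assertions follow from the definitions and \eqref{eq:marg}. For the last, let $\bD'$ be the thinned version of $\bD$, and put
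\[
\mathbf w=t^{-1}(W_1,W_2/\rho),\quad \mathbf X=t^{-1}(D_1,D_2/\rho),\quad \mathbf X'=2t^{-1}(D_1',D_2'/\rho).
\]
Let $\Psi(x)=\int_0^x\psi$ and $H(\mathbf x)=\Psi(x_1\wedge x_2)$. Since $e_x(d)=\ind_{\{d>x\}}$ unless $x<d<x+m$,
\[
\Delta_t(\bD)=\Delta^\circ+O(t^{-1})\ind_{\{D_1>t/2\}},\qquad
\Delta^\circ=\EE[H(\mathbf X)-H(\mathbf X')\mid\bD,\bW].
\]
The error term has second moment $O(t^{-\alpha-2})$, which is small enough.

Suppose $w_1\wedge w_2\notin[1/2,3]$. By Poisson tail bounds, $H(\mathbf X)$ and $H(\mathbf X')$ are both 0 or both 1, except with conditional probability $O(e^{-ct})$. This case is negligible.

Now suppose $w_1\wedge w_2\in[1/2,3]$, and let $u=|w_1-w_2|\wedge1$. We treat $w_1\le w_2$; the other case is symmetric. We have
\[
|H(\mathbf x)-\Psi(x_1)|\le C(x_1-x_2)_+ .
\]
Given $\bD$, the variable $X_1'$ has mean $X_1$ and variance $D_1/t^2$. Since $\Psi'$ is Lipschitz, $|\EE[\Psi(X_1)-\Psi(X_1')\mid\bD]|\le CD_1/t^2$. The conditional second moment of this term is $O(t^{-2})$.

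To bound the positive parts, stochastic monotonicity lets us assume that $w_2=w_1+u\le4$. The inequality $y_+^2\le Ce^y$ and the Poisson generating function then give
\[
\EE[(X_1-X_2)_+^2\mid\bW]\le Ct^{-1}\EE[e^{\sqrt t(X_1-X_2)}\mid\bW]\le Ct^{-1}e^{-\sqrt t\,u}.
\]
The same bound holds for $\mathbf X'$. Consequently,
\begin{equation}\label{eq:cond}
\EE[(\Delta^\circ)^2\mid\bW]\le Ct^{-2}+Ct^{-1}e^{-\sqrt t\,u}.
\end{equation}

Let $E_\eta=\{w_1\wedge w_2\in[1/2,3],\ u\le\eta\}$. We claim that
\begin{equation}\label{eq:strip}
\PP(E_\eta)\le Ct^{-\alpha}\eta^\gamma\qquad\text{for all }\eta\ge t^{-1/2}.
\end{equation}
For $\eta$ above a small constant, use $\PP(W_1\ge t/2)\le Ct^{-\alpha}$. For smaller $\eta$, cover the relevant values of $\mathbf w$ by $O(1/\eta)$ squares $(x-2\eta,x+2\eta]^2$ with $x\in[1/2,3]$. By (C2), the probability of each square equals $t^{-\alpha}$ times a mixed second difference of $V$, up to $O(t^{-\alpha-\beta})$. That difference is $O(\eta^{1+\gamma})$, because $1+\gamma=s\wedge2$. Also $t^{-\beta}\le\eta^s\le\eta^{1+\gamma}$. This proves \eqref{eq:strip}.

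Integrating \eqref{eq:cond}, we obtain
\[
\EE(\Delta^\circ)^2\le Ct^{-\alpha-2}+Ct^{-1}\sum_{n\ge1}e^{-(n-1)}\PP(E_{n/\sqrt t})\le Ct^{-\alpha-1-\gamma/2}.
\]
This completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}(a)}

In Steps 1--3, $\eps$ is deterministic and $\eps/r_N$ lies in a fixed compact subset of $(0,\infty)$. The definitions of $t_0$, $J$ and $r_N$ give
\begin{equation}\label{eq:scales}
t_0^{-\beta}\le\eps,\qquad t_J^{-s/2}\le\eps,\qquad t_0^\alpha/N\le C\eps^2,\qquad N\eps^{(2\alpha+\sigma)/s}\ge c .
\end{equation}

\noindent\textbf{Step 1: The pilot estimates.} By \eqref{eq:marg} and Lemma~\ref{lem:var}, the counts $n_1$, $n_2$ and $n_1'$ equal $c_1$, $c_2$ and $2^{-\alpha}c_1$, respectively, times
\[
N\frac{\Gamma(t_0-\alpha)}{\Gamma(t_0)}\Big(1+O_P\big(t_0^{-\beta}+(t_0^\alpha/N)^{1/2}\big)\Big).
\]
The Gamma factors cancel in their ratios. Hence $\hat\alpha-\alpha=O_P(\eps)$ and $\hat\rho-\rho_*=O_P(\eps)$. The function $a\mapsto\log\{t_0^a\Gamma(t_0-a)/\mu(a)\}$ has bounded derivative near $\alpha$, uniformly in large $t_0$. Therefore
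\begin{equation}\label{eq:Q}
Q:=\frac{Nt_0^{\hat\alpha-\alpha}\,\Gamma(t_0-\hat\alpha)}{\Gamma(t_0)\,\mu(\hat\alpha)\,n_1}=\frac{1+O_P(\eps)}{c_1\mu(\alpha)} .
\end{equation}

\noindent\textbf{Step 2: The telescoping sum.} Fix a deterministic $\rho=\rho_*+O(\eps)$, and define
\[
Y_0=\frac{t_0^\alpha}N\sum_ih_{t_0}(\bD_i),\qquad
Y_j=\frac{t_j^\alpha}N\sum_i\Delta_{t_j}(\bD_i),\qquad
S=\sum_{p=0}^{m-1}\omega_p\sum_{j=0}^{J+p}Y_j .
\]
By \eqref{eq:tele}, the inner sum has mean $a(t_{J+p})+O(t_0^{-\beta})$. The weights $\omega_p$ cancel the integer powers in \eqref{eq:exp}. Since $V$ is locally Lipschitz, \eqref{eq:V} and \eqref{eq:scales} yield
\[
\EE S=\mu(\alpha)V(1,\rho)+O(t_J^{-s/2}+t_0^{-\beta})=c_1\mu(\alpha)\lambda_U+O(\eps).
\]
We claim that, with sums over $0\le j\le J+m-1$,
\begin{equation}\label{eq:sums}
\sum_j\sqrt{\operatorname{Var}Y_j}\le C\eps,\qquad \sum_jj\,\EE|Y_j|\le C .
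\end{equation}
For $j<m$, Lemmas~\ref{lem:var} and~\ref{lem:second} give $\operatorname{Var}Y_j\le Ct_0^\alpha/N\le C\eps^2$ and $\EE|Y_j|\le C$. If $\beta\le s/2$, then $J=0$ and the claim follows.

Suppose $\beta>s/2$, so that $t_J\le2\eps^{-2/s}$. For $j\ge1$, the same lemmas give
\[
\sqrt{\operatorname{Var}Y_j}\le CN^{-1/2}t_j^{\,b},\qquad b=\tfrac12(\alpha-1-\gamma/2).
\]
If $b>0$, the sum over $j\ge1$ is at most
\[
CN^{-1/2}\eps^{-2b/s}=C\eps\,\big(N\eps^{(2\alpha+\sigma)/s}\big)^{-1/2}\le C\eps .
\]
If $b\le0$, it is $O(N^{-1/2}\log N)=o(\eps)$, because $\beta/(\alpha+2\beta)<1/2$. Finally, Cauchy--Schwarz gives
\[
\EE|Y_j|\le t_j^\alpha\big\{\EE\Delta_{t_j}(\bD)^2\ \PP(D_1>t_j/2)\big\}^{1/2}\le Ct_j^{-1/2}.
\]
This proves \eqref{eq:sums}. We conclude that
\begin{equation}\label{eq:S}
S=c_1\mu(\alpha)\lambda_U+O_P(\eps),\qquad \sum_jj|Y_j|=O_P(1).
\end{equation}

\noindent\textbf{Step 3: Substituting the pilot estimates.} The estimate $\hat\rho$ is a multiple of $\eps$. By Step 1, with probability arbitrarily close to 1 it lies in a deterministic set of boundedly many points, each within $O(\eps)$ of $\rho_*$. A union bound shows that \eqref{eq:S} also holds at $\rho=\hat\rho$. With this value of $\rho$,
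\[
\tilde\lambda_\eps=Q\sum_{p=0}^{m-1}\omega_p\sum_{j=0}^{J+p}2^{j(\hat\alpha-\alpha)}Y_j .
\]
Since $J=O(\log N)$, we have $(J+m)|\hat\alpha-\alpha|\le1$ with probability tending to 1. On this event $|2^{j(\hat\alpha-\alpha)}-1|\le Cj|\hat\alpha-\alpha|$ for every $j$ in the sum. Now \eqref{eq:Q} and \eqref{eq:S} give $\tilde\lambda_\eps=\lambda_U+O_P(\eps)$.

\medskip
\noindent\textbf{Step 4: The choice of $\eps$.} Let
\[
\zeta(\eps)=\min\{N\eps^{(\alpha+2\beta)/\beta},\ N\eps^{(2\alpha+\sigma)/s}\},
\]
so that $\zeta(r_N)=1$. By \eqref{eq:marg}, for small $\eps$ the two entries are comparable to the ratios of the expected counts in \eqref{eq:adm} to the required counts. By Markov's inequality, $\eps$ is admissible with probability at most $C\zeta(\eps)$. By Lemma~\ref{lem:var} and Chebyshev's inequality, it is inadmissible with probability at most $C/\zeta(\eps)$.

Admissibility is preserved when $\eps$ increases. Hence $r_N/M\le\hat\eps\le Mr_N$ with probability at least $1-CM^{-c}$ for large $N$. For fixed $M$, this interval contains boundedly many dyadic values. Step 3 and a union bound finish the proof. \hfill$\square$

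\subsection{Proof of Theorem \ref{thm:main}(b)}

Suppose two members of $\FF$ have UTD coefficients at distance $d$, and their graph laws are within total variation distance $1/3$. Then every estimator errs by at least $d/2$ with probability at least $1/3$ under one of them. We construct such a pair, indexed by $k=0,1$, for each term of $r_N$.

Layers $3,\dots,L$ receive constant weights and carry no information. Throughout, $\PP(R>x)=x^{-\alpha}$ for $x\ge1$. We use the standard fact that a $\chi^2$ divergence of at most $1/(10N)$ gives total variation distance below $1/4$ between the $N$-fold products.

\medskip
\noindent\textbf{Step 1: The first term.} Following the usual construction \cite{HallWelsh,DH}, we alter the law above a high level $\tau$. Let $\bW=(R,R\xi)$, where $\xi\in\{0,1\}$ and
\[
\PP_k(\xi=1\mid R)=\tfrac14+k\tau^{-\beta}\ind_{\{R>\tau\}},\qquad \tau=(60N)^{1/(\alpha+2\beta)}.
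\]
Take for $\nu$ the limit measure of the model with constant success probability $p_k=1/4+k\tau^{-\beta}$. For thresholds at least 1, each nonzero error in (C2) has the form $\tau^{-\beta}\PP(x<R\le\tau)\le x^{-\alpha-\beta}$, with $x=x_2$ or $x=x_1\vee x_2$. Moreover $c_1=1$, $c_2=p_k$ and $\Lambda(y)=p_k\wedge y$, which is constant on $[1/2,2]$ for large $N$. Both laws thus belong to $\FF$ if $B\ge4$.

Their coefficients differ by $\tau^{-\beta}$, and their $\chi^2$ divergence is $\frac{16}3\tau^{-\alpha-2\beta}\le1/(10N)$. This proves the lower bound $cN^{-\beta/(\alpha+2\beta)}$, even when the weights are observed.

If $\alpha\le1$, then $s/(2\alpha+\sigma)\ge1/2$ and we are done. From now on, $\alpha>1$.

\medskip
\noindent\textbf{Step 2: Two angular distributions.} Fix an integer $K>\alpha$. Choose an even smooth function $\varphi$, supported in $(-1/2,1/2)$, such that
\[
|\varphi|\le1,\qquad \int v^j\varphi(v)\,dv=0\quad(0\le j<K),\qquad \int|v|\varphi(v)\,dv\ne0 .
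\]
It exists because $|v|$ is not a polynomial on this interval. Let $\delta=(c_0/N)^{1/(2\alpha+\sigma)}$, with $c_0$ to be chosen. On $[-1/2,1/2]$ define
\[
\pi_0(u)=\begin{cases}\delta^{\gamma-1},&|u|\le\delta/2,\\ (1-\delta^\gamma)/(1-\delta),&|u|>\delta/2,\end{cases}
\qquad \pi_1(u)=\pi_0(u)+\delta^{s-2}\varphi(u/\delta).
\]
Both are even probability densities, since $s-1\ge\gamma$. Under hypothesis $k$, let $\bW=R(1+U,1-U)$, where $U\sim\pi_k$ is independent of $R$.

Here $c_1=c_2=\EE_k(1+U)^\alpha\in[1,(3/2)^\alpha]$. The errors in (C2) vanish for thresholds above $3/2$, so (C1) and (C2) hold for large $B$. Furthermore,
\begin{gather*}
\Lambda(y)=c_1^{-1}\EE_k\min\{(1+U)^\alpha,\,y(1-U)^\alpha\},\\
\Lambda'(y)=c_1^{-1}\int_{u(y)}^{1/2}(1-u)^\alpha\pi_k(u)\,du,\qquad u(y)=\frac{y^{1/\alpha}-1}{y^{1/\alpha}+1},
\end{gather*}
and $|u(y)|\le1/3$ on $[1/2,2]$. If $1<s\le2$, every interval $I$ has $\pi_k$-mass at most $|I|+2\delta^{\gamma-1}(|I|\wedge\delta)\le3|I|^\gamma$. Thus $\Lambda'$ is uniformly H\"older of order $s-1$. If $s>2$, then $\pi_0\equiv1$, and $\pi_1$ has bounded H\"older norm of order $s-2$. So (C3) holds for all $s\ge1$ once $B$ is large, uniformly in $\delta$.

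The coefficient is $\lambda_U=\EE_k(1-|U|)^\alpha/\EE_k(1+U)^\alpha$. From $k=0$ to $k=1$, its numerator changes by
\[
\delta^{s-1}\int(1-\delta|v|)^\alpha\varphi(v)\,dv=-\alpha\delta^s\int|v|\varphi(v)\,dv+O(\delta^{s+1}).
\]
Its denominator changes by $O(\delta^{s+1})$, because $K\ge2$. The two coefficients therefore differ by at least $c\delta^s$, which has the required order.

\medskip
\noindent\textbf{Step 3: An auxiliary i.i.d.\ sample.} Call node $i$ \emph{hidden} if $R_i\le\delta^{-2}$ and $|U_i|\le\delta/2$. Given the weights, let $X_{il}$ be independent $\operatorname{Poisson}(2W_{il})$ variables. Let $O_i$ record $R_i$, $X_{i1}$, $X_{i2}$, whether $i$ is hidden, and, if it is not, $U_i$. The $O_i$ are i.i.d. We claim that their two laws have $\chi^2$ divergence at most $C\delta^{2\alpha+\sigma}$.

The outcomes in which the node is not hidden contribute
\[
\PP(R>\delta^{-2})\int_{-\delta/2}^{\delta/2}\frac{(\pi_1-\pi_0)^2}{\pi_0}\le\delta^{2\alpha}\,\delta^{2s-2-\gamma}=\delta^{2\alpha+\sigma}.
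\]
For the other outcomes, condition on $R=r\le\delta^{-2}$ and on $n=X_1+X_2$. The total $n$ is $\operatorname{Poisson}(4r)$ whatever the value of $U$. Given also $U=u$, the variable $X_1$ is $\operatorname{Binomial}(n,(1+u)/2)$. Its likelihood ratio with respect to $u=0$ is $Z_u=(1+u)^{X_1}(1-u)^{X_2}$. Let $\EE_*$ denote expectation at $u=0$. The conditional contribution to the divergence is
\begin{equation}\label{eq:chi}
\delta^\sigma\,\EE_*\frac{\big(\int Z_{\delta v}\,\varphi(v)\,dv\big)^2}{\int_{-1/2}^{1/2}Z_{\delta v}\,dv}.
\end{equation}
Since $(Z_u+Z_{-u})/2\ge(1-u^2)^{n/2}$, the denominator is at least $e^{-n\delta^2}$. Since $\EE_*Z_uZ_{u'}=(1+uu')^n$, the numerator has mean
\[
\sum_{j\ge K}\binom nj\delta^{2j}\Big(\int v^j\varphi(v)\,dv\Big)^2\le(n\delta^2)^Ke^{n\delta^2}.
\]
For $1\le r\le\delta^{-2}$ we have $\EE n^{2K}\le Cr^{2K}$ and $\EE e^{4n\delta^2}\le C$. The average of \eqref{eq:chi} over $n$ is therefore at most $C\delta^\sigma(r\delta^2)^K$. As $K>\alpha$,
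\[
\EE\big[(R\delta^2)^K\ind_{\{R\le\delta^{-2}\}}\big]\le C\delta^{2\alpha},
\]
and the claim follows. For small $c_0$, the two laws of $(O_1,\dots,O_N)$ are within total variation distance $1/4$.

\medskip
\noindent\textbf{Step 4: Building the graph from the auxiliary sample.} We give one randomized rule that turns $(O_i)$ into a graph whose law is within $o(1)$ of the true law under both hypotheses. This will complete the proof.

Treat the two layers independently and drop the index $l$. Given the weights, a layer can be generated as follows. Draw a $\operatorname{Poisson}(T/2)$ number of edges. Choose all endpoints independently, taking node $i$ with probability $W_i/T$. Then add a $\operatorname{Poisson}(W_i^2/(2T))$ number of further loops at each node $i$. By Poisson splitting, this produces \eqref{eq:model}.

Put $\widetilde W_i=R_i$ for hidden nodes and $\widetilde W_i=W_i$ otherwise, and let $\widetilde T=\sum_i\widetilde W_i$. These quantities are functions of $(O_i)$. The rule is:
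\begin{enumerate}
\item List each node $i$ exactly $X_i$ times, and shuffle the list uniformly.
\item Draw $\widetilde M\sim\operatorname{Poisson}(\widetilde T/2)$, and pair off the first $2\widetilde M$ entries as edges. If the list is too short, return the empty graph.
\item Add $\operatorname{Poisson}(\widetilde W_i^2/(2\widetilde T))$ loops at each node $i$.
\end{enumerate}
Given the weights and its length, the shuffled list is i.i.d.\ with exactly the required probabilities $W_i/T$. Its length is $\operatorname{Poisson}(2T)$. Since $T,\widetilde T\ge N/2$ and $\widetilde T\le3T/2$ for large $N$, Chebyshev's inequality shows that the list is too short with probability $O(1/N)$.

The only other discrepancy lies in the Poisson means. Products of Poisson laws with means $(a_e)$ and $(\tilde a_e)$ have squared total variation distance at most $\sum_e(\sqrt{a_e}-\sqrt{\tilde a_e})^2$. Here this sum is at most
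\[
(\sqrt T-\sqrt{\widetilde T})^2+\frac1T\sum_i(W_i-\widetilde W_i)^2+(T^{-1/2}-\widetilde T^{-1/2})^2\sum_i\widetilde W_i^2 .
\]
Using $\sum_i\widetilde W_i^2\le\widetilde T^2$, we bound it by
\[
\frac CN\Big\{(T-\widetilde T)^2+\sum_i(W_i-\widetilde W_i)^2\Big\}.
\]
The differences $W_i-\widetilde W_i=\pm R_iU_i\ind_{\{i\text{ hidden}\}}$ are i.i.d., and they are centered because $\pi_k$ is even. The last display thus has expectation at most $C\,\EE[R\min\{1,\delta^2R\}]$. This tends to 0 by dominated convergence, since $\alpha>1$. The two graph laws are therefore within total variation distance $1/4+o(1)$. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:oracle}}

The lower bound for observed weights is Step 1 of the preceding proof. For the upper bound, take $t=N^{1/(\alpha+2\beta)}$. By (C2) and Chebyshev's inequality, exceedance frequencies multiplied by $t^\alpha$ estimate $c_l$ with error $O_P(t^{-\beta})$. They also estimate $V(\mathbf x)$ with this error, for any given $\mathbf x$ in a compact subset of $(0,\infty)^2$. Estimate $c_1,c_2$ from one half of the sample and $V(\hat c_1^{1/\alpha},\hat c_2^{1/\alpha})$ from the other half. Since $V$ is locally Lipschitz, the total error is $O_P(t^{-\beta})$.

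The stated criterion is the inequality $\beta/(\alpha+2\beta)\le s/(2\alpha+\sigma)$, rearranged. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:raw}}

Write $k=k_N$, and let $R$ be Pareto as above. The threshold $\hat u_l$ is the smallest integer $u\ge0$ with $\#\{i:D_{il}>u\}\le k$. In particular, $|S_1|\le k$. Both laws used below belong to $\FF(\alpha,\beta,1,2)$ for every $\beta$.

\medskip
\noindent\textbf{Case 1: $k\le N^{1/(\alpha+1)}$.} Let $\bW=(R,R\xi)$, with $\xi$ an independent $\operatorname{Bernoulli}(1/2)$ variable. Then $\lambda_U=1/2$. A node with $\xi_i=0$ is isolated in layer 2, so $|S_1\cap S_2|\le\sum_{i\in S_1}\xi_i$. Given layer 1, this sum is $\operatorname{Binomial}(|S_1|,1/2)$. For a small absolute constant $c$ and every $n\ge1$,
\[
\PP\big(\operatorname{Binomial}(n,1/2)\le n/2-c\sqrt n\big)\ge\tfrac14 .
\]
This follows from the central limit theorem for large $n$, and from symmetry for bounded $n$. Hence $\hat\lambda_{N,k}\le1/2-ck^{-1/2}$ with probability at least $1/4$, as required.

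\medskip
\noindent\textbf{Case 2: $k>N^{1/(\alpha+1)}$.} Let $\bW=(R,R)$, so that $\lambda_U=1$. Put $t=(N/k)^{1/\alpha}$, which lies in $[1,N^{1/(\alpha+1)}]$. By \eqref{eq:marg} and Markov's inequality, $\PP(\hat u_1>C_1t)\le1/10$ for a suitable constant $C_1$. By symmetry, $\PP(\hat u_1\le\hat u_2)\ge1/2$.

For an integer $u\ge0$, let $I_u=\#\{i:D_{i1}>u\ge D_{i2}\}$ and $p_u=\PP(D_1>u\ge D_2)$. When $R\in[u+1,\,u+1+\sqrt{u+1}]$, the conditional probability of $\{D_1>u\ge D_2\}$ is bounded below by an absolute constant. This follows from the Poisson central limit theorem for large $u$, and from positivity for bounded $u$. For $u\le C_1t$ we get
\[
Np_u\ge cNt^{-\alpha-1/2}=ckt^{-1/2}\ge cN^{1/(2\alpha+2)}.
\]
Lemma~\ref{lem:var} with $z=-1$ gives $\EE e^{-I_u}\le e^{-0.4Np_u}$, and so $\PP(I_u\le0.2Np_u)\le e^{-0.2Np_u}$. By a union bound, with probability tending to 1 we have $I_u\ge ckt^{-1/2}$ for all $u\le C_1t$.

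If $\hat u_1\le\hat u_2$, the nodes counted by $I_{\hat u_1}$ lie in $S_1\setminus S_2$. Thus, with probability at least $0.4-o(1)$,
\[
1-\hat\lambda_{N,k}\ge I_{\hat u_1}/k\ge ct^{-1/2}\ge cN^{-1/(2\alpha+2)}.
\]
This completes the proof. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:g}}

We use the Hellinger comparison of Janson \cite{Janson}. Fix a layer, and let $x_{ij}=W_{il}W_{jl}/T_l$. Since $\alpha>2$, conditions (C1) and (C2) give
\[
N/T_l=O_P(1),\qquad \sum_iW_{il}^2=O_P(N),\qquad \max_iW_{il}=O_P(N^{1/\alpha}).
\]
Hence $\max x_{ij}\to0$ and $\sum x_{ij}^3\to0$ in probability, uniformly over $\FF$.

The squared Hellinger distance between $\operatorname{Poisson}(g_l(x))$ and $\operatorname{Poisson}(\kappa_lx)$ is $O(x^3)$ as $x\downarrow0$. The same is true for $\operatorname{Bernoulli}(g_l(x))$ and $\operatorname{Bernoulli}(1-e^{-\kappa_lx})$. Up to $o(1)$ in total variation, the two layers are therefore Norros--Reittu layers with weights $\kappa_lW_{il}$, with parallel edges merged in each Bernoulli layer. Rescaling the weights preserves $\Lambda$ and changes only $B$. Merging cannot increase total variation distance, so part (b) follows.

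For part (a), it remains to show that merging leaves the estimator unchanged with high probability. Choose $b>0$ small enough that $r_N^{-1/\beta}$ and $r_N^{-2/s}$ both exceed $N^{2b}$. For $\eps\le Mr_N$ and large $N$, both $\tilde\lambda_\eps$ and the admissibility of $\eps$ depend only on the nodes with $D_{i1}\vee D_{i2}\ge N^b$. By Poisson tail bounds and a union bound, with probability tending to 1 all these nodes have $W_{i1}\vee W_{i2}\ge cN^b$. Given the weights, the probability that some node with such weights meets a multiple edge in layer $l$ is at most
\[
\frac{\kappa_l^2}{T_l^2}\sum_jW_{jl}^2\sum_iW_{il}^2\,\ind_{\{W_{i1}\vee W_{i2}\ge cN^b\}}=O_P\big(N^{-b(\alpha-2)}\big).
\]
Merging only lowers degrees, so it brings no other node above $N^b$. Together with Step 4 of the proof of Theorem~\ref{thm:main}(a), this proves the claim. \hfill$\square$

\end{document}
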